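# The Joint Price of Privacy and Secure Aggregation for Sparse Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ clients who hold vectors in the unit ball of $\mathbb R^d$ with an $s$-sparse mean. A server must estimate this mean from one round of secure aggregation (SecAgg), under $\frac12\varepsilon^2$-concentrated differential privacy (DP). Put $L=s\ln(ed/s)$ and $\xi^*=L/(n\varepsilon)^2$, the order of the best mean squared error of a trusted server. For $d\ge n\varepsilon$ and every error $\xi$ between a constant multiple of $\xi^*$ and a small constant, we show that the optimal number of bits per client is
$$\Theta\left(L+s\log\frac1\xi+L\,\frac{\log(1/\xi)}{\log(\xi/\xi^*)}\right).$$
Without privacy, the last term disappears. Privacy can therefore multiply the communication needed for a given accuracy by $\log n$. This determines how far the sparse guarantee of Chen, Choquette-Choo, Kairouz and Suresh can be improved. The lower bound allows any finite abelian group, nonlinear randomized encoders, biased estimators and unlimited public randomness. We also extend it to approximate DP and, in a weaker form, to clients who share secrets.

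## 1 Introduction

In federated learning, a server repeatedly averages updates computed by many clients. Two tools protect these updates. SecAgg [4] reveals only the sum of the clients' messages in a finite group, and DP limits what this sum says about any one client. Every message is an element of the group, so the size of the group determines the bandwidth.

Chen, Choquette-Choo, Kairouz and Suresh [7] asked how small the group can be if the server is to match the accuracy of central DP. For general vectors, they answered this up to a $\log n$ factor. Their lower bound counts the bits needed to describe the answer. For an $s$-sparse mean, their Theorem 6.1 states a mean squared error (MSE) of $O(s\log^2d/(n\varepsilon)^2)$ with $O(s\log d\log n)$ bits, and they give no lower bound.

An $s$-sparse answer can be described with $O(s\log d+s\log n)$ bits. The two logarithms add in this description, whereas they multiply in the protocol. Must they multiply?

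In this paper, we show that they must, and that the cause is the combination of DP and SecAgg. A trusted server can round its private answer to the short description. A SecAgg protocol without privacy can also reach that length. A private SecAgg protocol with optimal accuracy cannot. We determine the trade-off between these extremes. For example, when $d=n$, $\varepsilon=1$ and $s\le\sqrt n$, the optimal costs are as follows.

| Target MSE | Bits without DP | Bits with DP |
|---|---|---|
| $C_0\xi^*$, for a large constant $C_0$ | $\Theta(s\log n)$ | $\Theta(s\log^2n)$ |
| $\xi^*\log n$, as stated in [7] | $\Theta(s\log n)$ | $\Theta(s\log^2n/\log\log n)$ |
| $\xi^*n^{0.1}$ | $\Theta(s\log n)$ | $\Theta(s\log n)$ |

In this regime, the guarantee of [7] can be improved by a factor $\log n$ in error at the same communication, or by a factor $\log\log n$ in communication at the same error. Neither factor can be increased. Reaching the non-private communication cost requires a polynomial loss in accuracy.

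The lower bound has two steps. First, privacy forces the messages to tolerate non-sparse perturbations, although accuracy is required only for exactly sparse means. Second, this tolerance lets us store $\Omega(L)$ fresh bits in the sum at each of many scales, all below the privacy noise.

**Organization.** Sections 2 and 3 cover earlier work and the tools we use. Section 4 defines the problem, and Section 5 gives the matching bounds. Section 6 treats other privacy models, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Communication under SecAgg and DP.** The closest work is [7], which combines random projections with the distributed discrete Gaussian mechanism [18]. Ullah et al. [21] adapt to the norm or approximate sparsity of the mean using interaction, with guarantees that are optimal up to polylogarithmic factors. Chen et al. [8] study frequency estimation. The lower bounds in these works rest on the cost of describing the output, which cannot detect the gap proved here. Our aggregation subroutine is a modular Poisson version of the Poisson binomial mechanism [9].

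**Sparse recovery and streaming.** Do Ba et al. [11] superimpose sparse vectors at geometric scales to prove lower bounds for linear sketches. We borrow this idea. Price and Woodruff [20] show that $C$-approximate recovery needs $\Omega(L/\log C)$ linear measurements, and our term $L/\log(\xi/\xi^*)$ is an analogue of theirs. These arguments assume linearity and a recovery guarantee for non-sparse signals. Neither is available in our problem. Braverman et al. [5] prove an $\Omega(s\log n)$ memory bound for noisy sparse recovery in multi-pass streams. This does not contain the product of logarithms.

**Other costs of privacy.** Georgiev and Hopkins [15] use group privacy to show that private algorithms with very high success probability are robust. We use their argument in Theorem 6.2. Our sharp bound starts from constant success probability and needs the additive structure of SecAgg. Dinur et al. [10] and Epasto et al. [13] show that privacy can increase the memory needed for certain streaming problems. The former result is cryptographic, and the latter concerns users who appear repeatedly in a stream.

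## 3 Preliminaries

### 3.1 Differential Privacy

Two datasets are neighbors if they differ in one client's vector. Throughout, $0<\varepsilon\le1$.

**Definition 3.1.** A mechanism is *$\varepsilon$-private* if its output laws $P,Q$ on neighbors satisfy $D_\alpha(P\|Q)\le\alpha\varepsilon^2/2$ for all $\alpha>1$, where $D_\alpha$ is the Rényi divergence. It is *$(\varepsilon,\delta)$-DP* if $P(\mathcal E)\le e^\varepsilon Q(\mathcal E)+\delta$ for all events $\mathcal E$.

The first notion is $\frac12\varepsilon^2$-concentrated DP, the guarantee in Theorem 6.1 of [7]. It implies $(\varepsilon^2/2+\varepsilon\sqrt{2\ln(1/\delta)},\delta)$-DP [6].

**Lemma 3.2 (group privacy [6, 12]).** *Let $P,Q$ be the output laws on datasets that differ in at most $g$ clients. An $\varepsilon$-private mechanism satisfies $\mathrm{KL}(P\|Q)\le g^2\varepsilon^2/2$. An $(\varepsilon,\delta)$-DP mechanism satisfies $P(\mathcal E)\le e^{g\varepsilon}(Q(\mathcal E)+\delta/\varepsilon)$.*

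### 3.2 Information inequalities

Information is measured in nats. We use the following standard facts, also in conditional form.

- **(I1)** If $U=(U_j)$ has independent entries, then $\sum_jI(U_j;Y)\le I(U;Y)\le\sum_jI(U_j;Y\mid U_{-j})$.
- **(I2)** If the entries of $Y=(Y_j)$ are independent given $U$, then $I(U;Y)\le\sum_jI(U;Y_j)$.
- **(I3)** For every law $Q$, $I(U;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|U}\|Q)$.

### 3.3 Kashin representations and Gaussian matrices

Let $\mathbb B_m$ be the Euclidean unit ball of $\mathbb R^m$.

**Lemma 3.3 (Kashin; see [19]).** *There is an absolute constant $\gamma\ge1$ with the following property. For every $m$, there is $\Psi\in\mathbb R^{m\times2m}$ with operator norm at most $1$ such that each $y\in\mathbb B_m$ equals $\gamma m^{-1/2}\Psi u$ for some $u\in[-1,1]^{2m}$.*

**Lemma 3.4 (Chen and Dongarra; see [16, Proposition A.3]).** *Let $\Gamma$ be an $m\times r$ matrix of independent standard Gaussians, with $2\le r\le m$. For every $u>0$,*
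$$\Pr[\sigma_{\min}(\Gamma)\le u]\le\left(\frac{eu\sqrt m}{m-r+1}\right)^{m-r+1}.$$

## 4 Problem Formulation

We use the distributed mean estimation (DME) model of [7]. Client $i\in[n]$ holds $x_i\in\mathbb B_d$, where $d\ge2$, and $\mu=\frac1n\sum_ix_i$.

A *protocol* specifies a finite abelian group $\mathcal Z$, public randomness $R$, encoders and a decoder. Client $i$ computes $Z_i\in\mathcal Z$ from $x_i$, $R$ and its own independent randomness. Different clients may use different encoders. The server sees $R$ and $S=\sum_iZ_i$, and outputs $\hat\mu$. The per-client communication is $b=\log_2|\mathcal Z|$.

Fix $1\le s\le d$. A protocol is *$\xi$-accurate* if $\mathbb E\|\hat\mu-\mu\|_2^2\le\xi$ whenever $\|\mu\|_0\le s$. As in [7], the individual vectors may be dense. Privacy is required of the view $(R,S)$ on all neighboring datasets. Our lower bounds apply it only to replacing a vector by zero, so they also cover that weaker convention.

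We write
$$L=s\ln\frac{ed}s,\qquad \xi^*=\frac L{n^2\varepsilon^2},\qquad\kappa=\frac\xi{\xi^*}.$$
All implied constants are absolute. We seek the smallest $b$ for which an $\varepsilon$-private, $\xi$-accurate protocol exists.

## 5 Communication Cost of Sparse DME with SecAgg

**Two benchmarks.** Standard packing arguments give the following limits.

**Lemma 5.1.** *Let $\xi\le1/400$.*

1. *Every $\xi$-accurate protocol, private or not, has $b=\Omega(L+s\ln(1/\xi))$.*
2. *Every $\varepsilon$-private, $\xi$-accurate mechanism has $\xi\ge\xi^*/2700$, even with a trusted server.*

The first bound is also the length of a description of the answer, obtained by rounding it to a net of the sparse vectors. Counting the bits of the output therefore cannot prove anything stronger.

**An achievable trade-off.** We first need to average vectors in low dimension. Fix an integer $\lambda\ge1$. A client with input $y_i\in\mathbb B_m$ computes its Kashin coefficients $u_i$ and sends
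$$Z_{ij}=\mathrm{Poisson}\big(\lambda(2+u_{ij})/n\big)\bmod 6\lambda,\qquad j\in[2m],$$
with independent coordinates. The server takes the representative $S_j\in\{0,\dots,6\lambda-1\}$ of each sum, sets $\hat u_j=S_j/\lambda-2$, and returns $\gamma m^{-1/2}\Psi\hat u$.

**Lemma 5.2.** *This subroutine estimates $\frac1n\sum_iy_i$ with MSE at most $6\gamma^2/\lambda$. It is $\varepsilon$-private if $136\,m\lambda\le n^2\varepsilon^2$.*

Following [7], we combine aggregation with a Gaussian projection. We let the number $m$ of measurements vary. A smaller $m$ saves bits, but it worsens the conditioning of the projection and so amplifies the privacy noise.

> **Algorithm 1: Sparse DME with $m$ measurements.** The parameters $\eta,\Lambda,\lambda$ are set in Appendix A.
>
> 1. Publicly draw $\Phi\in\mathbb R^{m\times d}$ with independent $N(0,1/m)$ entries, conditioned on $\|\Phi v\|_2\ge\eta\|v\|_2$ for all $2s$-sparse $v$.
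> 2. Client $i$ computes $y_i$, the projection of $\Phi x_i$ onto $\Lambda\mathbb B_m$.
> 3. Run the subroutine on the vectors $y_i/\Lambda$, and multiply its output by $\Lambda$ to obtain $\hat y$.
> 4. Return a minimizer $\hat\mu$ of $\|\hat y-\Phi v\|_2$ over $s$-sparse $v$.

**Theorem 5.3 (upper bounds).** *Let $\xi\le1/2$. Without privacy, Algorithm 1 is $\xi$-accurate with $b=O(L+s\ln(1/\xi))$. There is an absolute constant $C_0$ such that, if $\kappa\ge C_0$ and $\ln(1/\xi)\le2L$, it can be made $\varepsilon$-private and $\xi$-accurate with*
$$b=O\left(L+s\ln\frac1\xi+\frac{L\ln(1/\xi)}{\ln\kappa}\right).$$

When $\kappa\ge1$ and $d\ge n\varepsilon$, the condition $\ln(1/\xi)\le2L$ is automatic, since $1/\xi\le n^2\varepsilon^2$ and $L\ge\ln d$.

**A matching lower bound.** Our main result shows that no protocol does better.

**Theorem 5.4 (lower bound).** *Let $\xi^*\le\xi\le10^{-8}$. Every $\varepsilon$-private, $\xi$-accurate protocol has*
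$$b=\Omega\left(L+s\ln\frac1\xi+\frac{L\ln(1/\xi)}{\ln(2\kappa)}\right).$$

We outline the proof. Let $V$ be a random sparse unit vector and $\tau=20n\sqrt\xi$. If the inputs sum to $\tau V$, then $S$ carries $\Omega(L)$ bits about $V$.

Now let the inputs of a small set of clients sum to $\tau V+\Delta$, where $\Delta$ is not sparse. Other clients could restore the promise by holding $-\Delta$. If $\|\Delta\|_2\ll\sqrt L/\varepsilon$, privacy implies that their messages supply little information. The messages of the small set must therefore already carry $\Omega(L)$ bits about $V$.

To use this at many scales, give about $n/k$ clients the total input $\frac\tau k(V_1+\dots+V_k)$. Its norm is only about $\tau/\sqrt k$, and it need not be $s$-sparse. However, $k$ such groups with signs from a Hadamard matrix can be recombined to isolate any one $\tau V_t$. So each group carries $\Omega(L)$ bits, even after the messages of smaller scales are added. The entropy of the sum thus grows by $\Omega(L)$ whenever $k$ changes by a factor of order $\kappa$.

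Combining the two theorems gives the characterization.

**Corollary 5.5.** *Let $d\ge n\varepsilon$ and $C_0\xi^*\le\xi\le10^{-8}$. The optimal communication is*
$$\Theta\left(L+s\ln\frac1\xi+\frac{L\ln(1/\xi)}{\ln(\xi/\xi^*)}\right)\ \text{with privacy},\qquad\Theta\left(L+s\ln\frac1\xi\right)\ \text{without it}.$$
*In particular, the order of accuracy of a trusted server costs $\Theta(L\ln(1/\xi^*))$ bits.*

**Remark 5.6.** Algorithm 3 of [7] calibrates its noise to the largest singular value of the projection. The error bound derived in its appendix retains this factor, which grows with $d$. We compare with the guarantee as stated in their Theorem 6.1, and our proofs do not rely on it.

## 6 Approximate DP and Shared Secrets

Concentrated DP controls large groups of clients better than approximate DP does. The lower bound nevertheless survives, because the perturbation splits into independent pieces that small groups can cancel.

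**Theorem 6.1.** *Let $\delta\le1/n$ and $\xi^*\le\xi\le\min(10^{-8},L^{-3})$. The bound of Theorem 5.4 holds for every $(\varepsilon,\delta)$-DP, $\xi$-accurate protocol.*

For $d\ge n\varepsilon$, this is tight once $\kappa\ge(4C_0\ln(1/\delta))^2$. To see this, apply Theorem 5.3 with privacy parameter $\varepsilon/(2\sqrt{\ln(1/\delta)})$.

Clients might also correlate their noise through keys that the server does not know. We model this by giving all encoders an arbitrary common random variable, independent of the data and hidden from the server.

**Theorem 6.2.** *Let $\delta\le1/n$ and $\xi^*\le\xi\le10^{-8}$. Even with such shared secrets, every $(\varepsilon,\delta)$-DP, $\xi$-accurate protocol has*
$$b=\Omega\left(\frac{L\ln(1/\xi)}{\ln(2\kappa L)}\right).$$

For $s=1$, $d=n$, $\varepsilon=1$ and polylogarithmic $\kappa$, this still gives $\Omega(\log^2n/\log\log n)$ bits.

## 7 Conclusion

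We have determined, up to constant factors, the privacy-communication-accuracy trade-off of one-round sparse DME under SecAgg when $d\ge n\varepsilon$. At optimal accuracy, each bit needed to name the support costs $\Theta(\log(1/\xi^*))$ bits of communication. Several cases remain open. Our private upper bound does not cover $L\ll\log(1/\xi)$, and its decoder uses exhaustive search. The lower bounds do not cover interaction, and those of Section 6 are not matched in every regime.

## Appendix A. Proof of Theorem 5.3

For an integer $m$ with $4s\le m\le4L$, set
$$\eta=\frac{e^{-4L/m}}{4e},\qquad\theta=4m+8\ln\frac{64}{\eta^2\xi},\qquad\Lambda^2=\frac\theta m,\qquad\lambda=\left\lceil\frac{96\gamma^2\Lambda^2}{\eta^2\xi}\right\rceil.$$

**The conditioning event.** Let $r=\min(2s,d)\le m/2$. There are at most $e^{2L}$ sets of $r$ columns, since each is a union of two sets of size at most $s$. By Lemma 3.4, a fixed set has smallest singular value at most $\eta$ with probability at most $(2e\eta)^{m/2}=2^{-m/2}e^{-2L}$. The event in Step 1 therefore has probability at least $1/2$.

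**Bounding the clipping error.** Before conditioning, $m\|\Phi x_i\|_2^2$ is dominated by a $\chi^2_m$ variable $X$. We have $X\mathbf 1\{X>\theta\}\le8e^{X/4-\theta/8}$ and $\mathbb Ee^{X/4}=2^{m/2}$. Conditioning at most doubles a nonnegative expectation, so
$$\mathbb E\|y_i-\Phi x_i\|_2^2\le\frac{16}m2^{m/2}e^{-\theta/8}\le\frac{\eta^2\xi}{16}.$$

**Bounding the estimation error.** Put $w=\hat y-\Phi\mu$. Lemma 5.2 and convexity give
$$\mathbb E\|w\|_2^2\le2\cdot\frac{6\gamma^2\Lambda^2}\lambda+2\cdot\frac{\eta^2\xi}{16}\le\frac{\eta^2\xi}4.$$
If $\mu$ is $s$-sparse, the choice of $\hat\mu$ gives $\eta\|\hat\mu-\mu\|_2\le\|\Phi(\hat\mu-\mu)\|_2\le2\|w\|_2$. Hence the MSE is at most $\xi$.

**Parameter selection.** We have $\theta=O(L+\ln(1/\xi))$ and $m\lambda=O(\theta e^{8L/m}/\xi)$. Since $m\ln(\theta/m)\le\theta$,
$$b=2m\log_2(6\lambda)=O\big(L+m\ln(1/\xi)\big).$$
Taking $m=4s$ proves the non-private claim.

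For the private claim, let $C_0\ge e^{16}$ and take $m=\max(4s,\lceil16L/\ln\kappa\rceil)$. Then $m\le4L$, $e^{8L/m}\le\sqrt\kappa$ and $\theta=O(L)$. Thus
$$m\lambda=O(L\sqrt\kappa/\xi)=O(n^2\varepsilon^2/\sqrt\kappa).$$
For $C_0$ large enough, Lemma 5.2 gives $\varepsilon$-privacy for each fixed $\Phi$, and hence for the whole view. Substituting $m$ into the bound on $b$ completes the proof. ∎

## Appendix B. Proof of Theorem 5.4

### B.1 The hard distribution

Fix a $\xi$-accurate protocol with $\xi\le1/400$. For a set $A$ of clients, write $S_A=\sum_{i\in A}Z_i$. All random inputs below are independent of the protocol's randomness.

We first symmetrize. Append a uniform permutation $\pi$ to $R$, and let client $i$ use the encoder of client $\pi(i)$. This preserves accuracy, privacy and $b$. Relabeling the clients now leaves all entropies conditional on $R$ unchanged.

Choose $s$ disjoint blocks of $q=\lfloor d/s\rfloor$ coordinates. Let $V$ have, independently in each block, one entry $\pm1/\sqrt s$ with uniform position and sign. Then $V$ is a symmetric, $s$-sparse unit vector. Put
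$$h=H(V)=s\ln(2q),\qquad\tau=20n\sqrt\xi,\qquad B=\ln|\mathcal Z|,\qquad\rho=B/h.$$
Since $\max(2,d/s)\le2q\le 2d/s$, we have $L/3\le h\le L$.

The server guesses $V$ by rounding each block of $n\hat\mu/\tau$ to its nearest possible value. Suppose the inputs sum to $\tau V$. Then $\mathbb E\|n\hat\mu/\tau-V\|_2^2\le1/400$, and each wrong block contributes at least $1/(2s)$ to the squared error. The expected fraction of wrong blocks is therefore at most $1/200$.

If this fraction is $\beta$, Fano's inequality [2], applied to each block, gives $I(V;S\mid R)\ge(1-\beta-H_2(\beta))h$. Here $H_2$ is the binary entropy in bits. Consequently,
$$\sum_ix_i=\tau V\quad\Longrightarrow\quad I(V;S\mid R)\ge0.9h.\tag{1}$$
Giving every client $\tau V/n$ shows that $\rho\ge0.9$.

**Definition B.1.** A *$(p,\nu)$-noisy instance* on a set $A$ consists of finitely valued random inputs $(x_i)_{i\in A}$ in $\mathbb B_d$, jointly distributed with $V$, and fixed disjoint sets $F_1,\dots,F_p\subseteq A$ such that:

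1. The inputs in $A\setminus\bigcup_jF_j$ sum to $\tau V$.
2. The vectors $\Delta_j=\sum_{i\in F_j}x_i$ are independent. Each is a sum of independent symmetric vectors with deterministic lengths, whose squares add up to at most $\nu/p$.

The protocol is *$(p,\nu)$-robust* if $I(V;S_A\mid R)\ge h/2$ for every such instance with $|A|\le n/(20\rho)$.

Theorem 5.4 needs only $p=1$. Larger $p$ is used in Appendix C.

### B.2 Privacy implies robustness

**Lemma B.2.** *If the protocol is $\varepsilon$-private and $h\ge10$, then it is $(1,h/(10\varepsilon^2))$-robust.*

*Proof.* We first derive an inequality that holds for every $(p,\nu)$-noisy instance with $|A|\le n/(20\rho)$. Write $\Delta=(\Delta_1,\dots,\Delta_p)$.

**Restoring the promise.** Choose a set $G$ of $|A|$ clients outside $A$, containing disjoint sets $G_j$ of sizes $|F_j|$. Put $g_j=\lceil\|\Delta_j\|_2\rceil\le|F_j|$. Give the first $g_j$ clients of $G_j$ the input $-\Delta_j/g_j$, and give all remaining clients outside $A$ the input zero. The inputs now sum to $\tau V$.

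The sum $S_{A^c}$ is generated from $(\Delta,R)$ and fresh randomness. By (1), the chain rule and data processing,
$$0.9h\le I(V;S_A\mid R)+I(V;S_{A^c}\mid S_A,R)\le I(V;S_A\mid R)+I(\Delta;S_{A^c}\mid R).\tag{2}$$

**Accounting for the missing noise.** Privacy does not apply directly to $S_{A^c}$, which lacks the noise contributed by $A$. Consider a second experiment in which the inputs of $A$ are replaced by zero and all other inputs stay the same. Mark its sums with a superscript $0$.

The law of $(R,\Delta,S_{A^c})$ is unchanged, and $S_A^0$ is independent of $(\Delta,S^0_{A^c})$ given $R$. Hence
$$I(\Delta;S_{A^c}\mid R)=I(\Delta;S^0\mid R,S_A^0)\le I(\Delta;S^0\mid R)+I(S_A^0;S^0\mid R,\Delta).$$

In this experiment, all clients outside $G$ hold zero. Among them are $r=\lfloor n/|A|\rfloor-1\ge20\rho-2\ge10\rho$ disjoint sets of size $|A|$, one of which is $A$. Their message sums are independent given $(R,\Delta)$. By symmetry, each has the same conditional information with $S^0$. By (I1), these $r$ informations total at most $B$, so
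$$I(S_A^0;S^0\mid R,\Delta)\le B/r\le h/10.$$
Substituting into (2) gives
$$I(V;S_A\mid R)\ge0.8h-I(\Delta;S^0\mid R).\tag{3}$$

**Applying privacy.** Now let $p=1$ and $\nu=h/(10\varepsilon^2)$. The second dataset differs from the all-zero dataset in $g_1$ clients, and $\mathbb E\|\Delta_1\|_2^2\le\nu$. By (I3) and Lemma 3.2,
$$I(\Delta;S^0\mid R)\le\tfrac12\varepsilon^2\,\mathbb Eg_1^2\le\varepsilon^2(\nu+1)\le h/10+1\le h/5.$$
The lemma follows from (3). ∎

### B.3 Robustness forces a large group

**Lemma B.3.** *Suppose the protocol is $(p,\nu)$-robust and $\tau\ge1$. If $p$ and $K$ are powers of two with $K\ge\max(2^{14},1+\tau^2/\nu)$, then*
$$B\ge\frac{h}{6\ln K}\ln\frac1{p\sqrt\xi}.$$

*Proof.* We will show that
$$K^{4\rho}\ge\frac n{80\rho p\tau}=\frac1{1600\rho p\sqrt\xi}.\tag{4}$$
Both $\ln1600$ and $\ln\rho$ are at most $\rho\ln K$, so taking logarithms in (4) gives the lemma. We may assume that the right side of (4) exceeds $1$.

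**Stacking the scales.** Let $n_0$ be the largest power of two not exceeding $n/(40\rho)$. Then $n_0>n/(80\rho)>p\tau$. Put $k_\ell=pK^\ell$, and let $T\ge1$ be the number of $\ell\ge0$ with $k_\ell\le n_0/\tau$. Thus
$$K^T>\frac{n_0}{p\tau}>\frac n{80\rho p\tau},$$
and it suffices to prove $T\le4\rho$.

For $0\le\ell<T$, *level $\ell$* consists of $n_0/k_\ell$ clients. This is an integer because $\tau\ge1$. These clients split equally the total input
$$W_\ell=\frac\tau{k_\ell}\sum_{t=1}^{k_\ell}V_{\ell,t},$$
where all $V_{\ell,t}$ are independent copies of $V$. Each client's input has norm at most $\tau k_\ell/n_0\le1$. Different levels use disjoint clients. Levels $\ell,\dots,T-1$ together use at most $2n_0/k_\ell$ clients.

Let $M_\ell$ be the message sum of level $\ell$. Put $Y_\ell=M_\ell+\dots+M_{T-1}$, $Y_T=0$ and $I_\ell=I(W_\ell;Y_\ell\mid R)$. The levels are independent given $R$, and translation in a group is a bijection. Therefore
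$$H(Y_\ell\mid R,W_\ell)\ge H(Y_\ell\mid R,W_\ell,M_\ell)=H(Y_{\ell+1}\mid R).$$
This gives $I_\ell\le H(Y_\ell\mid R)-H(Y_{\ell+1}\mid R)$, and summing yields
$$\sum_{\ell<T}I_\ell\le B.\tag{5}$$

**Lower bounding each scale.** We prove $I_\ell\ge h/4$ by rotating independent copies, a device familiar from information theory [14]. Fix $\ell$ and write $k=k_\ell$. Since $k$ is a power of two, there is a $k\times k$ matrix $(\omega_{at})$ with entries $\pm1$ and orthogonal columns. Draw independent copies $V_1,\dots,V_k$ of $V$, and set
$$U_a=\frac\tau k\sum_{t=1}^k\omega_{at}V_t,\qquad a\in[k].$$
Because $V$ is symmetric, both $U_a$ and $-U_a$ have the law of $W_\ell$.

Choose disjoint client sets $A_1,\dots,A_k$, each of the size needed for levels $\ell,\dots,T-1$. Their union $A$ has at most $2n_0\le n/(20\rho)$ clients.

For each $a\in[k]$ and $\sigma\in\{\pm1\}$, run these levels on $A_a$, with $\sigma U_a$ in place of $W_\ell$. All $2k$ runs use the same $R$. Each uses fresh inputs for the levels $\ell'>\ell$ and fresh local randomness. Let $Y^{a,\sigma}$ be the resulting message sum, and let $\mathbf Y$ collect all $2k$ sums.

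These sums are independent given $(R,V_1,\dots,V_k)$, and $Y^{a,\sigma}$ depends on the $V_t$ only through $\sigma U_a$. By (I2) and the symmetry among clients,
$$I(V_1,\dots,V_k;\mathbf Y\mid R)\le2kI_\ell.\tag{6}$$

Now fix $t$ and select the run $(a,\omega_{at})$ for each $a$. The selected runs use disjoint clients, so together they form an execution of the encoders on $A$. By orthogonality, their level-$\ell$ inputs sum to
$$\sum_a\omega_{at}U_a=\tau V_t.$$

Partition the selected runs into $p$ batches of $k/p$ runs. Let $F_j$ contain the clients of batch $j$ at levels $\ell'>\ell$. The corresponding sums $\Delta_j$ are independent. Each is a sum of independent symmetric vectors whose squared lengths total
$$\frac kp\sum_{\ell<\ell'<T}\frac{\tau^2}{k_{\ell'}}\le\frac{\tau^2}{p(K-1)}\le\frac\nu p.$$
This is a $(p,\nu)$-noisy instance with signal $V_t$. Its message sum $\sum_aY^{a,\omega_{at}}$ is a function of $\mathbf Y$, so robustness gives $I(V_t;\mathbf Y\mid R)\ge h/2$.

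Summing over $t$ and using (I1) and (6), we obtain $kh/2\le2kI_\ell$. Hence $I_\ell\ge h/4$. By (5), $T\le4B/h=4\rho$. ∎

### B.4 Completing the proof

The first two terms of Theorem 5.4 follow from Lemma 5.1. If $h<10$, then $L<30$, and they dominate the third term up to a constant.

Otherwise, apply Lemma B.2. Since $\xi\ge\xi^*$, we have $\tau\ge1$. For $\nu=h/(10\varepsilon^2)$,
$$\tau^2/\nu=4000\kappa L/h\le12000\kappa.$$
Apply Lemma B.3 with $p=1$ and a power of two $K\in[2^{14}\kappa,2^{15}\kappa)$. This gives
$$b\ge B\ge\frac{L\ln(1/\xi)}{36\ln(2^{15}\kappa)}.\qquad∎$$

## Appendix C. Proofs of Theorems 6.1 and 6.2

Lemma B.3 and inequality (3) do not use privacy. In each case, it therefore suffices to establish robustness.

### C.1 Proof of Theorem 6.1

As in Appendix B.4, we may assume $h\ge100$. We may also assume $B\le L\ln(1/\xi)$, since otherwise we are done. The condition $\xi^*\le L^{-3}$ gives $n\varepsilon\ge L^2\ge10^4$. Hence
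$$B\le2\sqrt{n\varepsilon}\,\ln(n\varepsilon)\le n\varepsilon/5,\qquad\text{so}\qquad\delta B\le\varepsilon/5.$$

Choose a power of two $p\in(h/200,h/100]$, and put $\nu=p/\varepsilon^2$. We bound the last term of (3) one batch at a time, as in the usual information bounds for DP [3, 17].

Fix $j$ and a value of $\Delta$. Let $P$ be the resulting law of $(R,S^0)$. Let $Q$ be its law when the clients of $G_j$ hold zero instead. Let $\Pi$ be the law of $R$ together with an independent uniform element of $\mathcal Z$. Take densities with respect to $\Pi$. These are at most $e^B$.

Let $\mathcal E$ be the event that the density of $P$ exceeds $2e^{g_j\varepsilon}$ times that of $Q$. Lemma 3.2 gives $P(\mathcal E)\le P(\mathcal E)/2+e^{g_j\varepsilon}\delta/\varepsilon$, so $P(\mathcal E)\le2e^{g_j\varepsilon}\delta/\varepsilon$. Comparing with $Q/2$ outside $\mathcal E$ and with $\Pi/2$ on $\mathcal E$ gives
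$$\mathrm{KL}\left(P\,\Big\|\,\frac{Q+\Pi}2\right)\le\ln4+g_j\varepsilon+\frac{2\delta B}\varepsilon e^{g_j\varepsilon}.$$

The squared lengths of the summands of $\Delta_j$ total at most $1/\varepsilon^2$. Thus $\varepsilon\,\mathbb E\|\Delta_j\|_2\le1$, and the bounded differences inequality [1] gives $\mathbb Ee^{\varepsilon\|\Delta_j\|_2}\le e^{3/2}$. It follows that $\mathbb E[g_j\varepsilon]\le2$ and $\mathbb Ee^{g_j\varepsilon}\le e^{5/2}$. The expected divergence is at most $\ln4+2+\frac25e^{5/2}<10$.

The law $(Q+\Pi)/2$ does not depend on $\Delta_j$. By (I1) and (I3),
$$I(\Delta;S^0\mid R)\le10p\le h/10.$$
By (3), the protocol is $(p,\nu)$-robust. Finally, $\tau^2/\nu\le240000\kappa$ and $p\sqrt\xi\le L\sqrt\xi\le\xi^{1/6}$. Lemma B.3 with $K\in[2^{18}\kappa,2^{19}\kappa)$ proves the theorem. ∎

### C.2 Proof of Theorem 6.2

Include the shared secret in the variable $R$ on which we condition. The encoders are then conditionally independent, so Appendix B.1 and Lemma B.3 remain valid. We will apply privacy only to the server's guess of $V$, which does not use the secret.

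Put $\nu=10^{-3}/\varepsilon^2$ and consider a $(1,\nu)$-noisy instance. Give all clients outside $A$ the input zero. By Markov's inequality, $\|\Delta_1\|_2\le1/\varepsilon$ except with probability $10^{-3}$. In that case, the dataset differs in at most $2/\varepsilon$ clients from the corrected dataset of Appendix B.2, whose inputs sum to $\tau V$.

Since $\xi^*\le10^{-8}$, we have $n\varepsilon\ge10^4$ and $\delta/\varepsilon\le10^{-4}$. By Lemma 3.2, the expected fraction of wrong blocks on the uncorrected dataset is at most
$$e^2\left(1/200+10^{-4}\right)+10^{-3}<0.04.$$
Fano's inequality gives $I(V;S\mid R)\ge0.7h$. Here $S_{A^c}$ is independent of $(V,S_A)$ given $R$, so also $I(V;S_A\mid R)\ge0.7h$.

The protocol is thus $(1,\nu)$-robust, with $\tau^2/\nu=4\cdot10^5\kappa L$. Apply Lemma B.3 with $K\in[2^{19}\kappa L,2^{20}\kappa L)$. ∎

## Appendix D. Proofs of Lemmas

### D.1 Proof of Lemma 5.1

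Appendix B.1 shows that $B\ge0.9h\ge0.3L$. Next, give every client the same vector $\mu$, uniform on the cube $[-s^{-1/2},s^{-1/2}]^s$ in the first $s$ coordinates. The Gaussian maximum entropy bound gives
$$B\ge I(\mu;\hat\mu)\ge s\ln\frac2{\sqrt s}-\frac s2\ln\frac{2\pi e\xi}s\ge\frac s4\ln\frac1\xi.$$
This proves the first claim.

For the second, use the packing argument of [6]. Give $g=\lceil\tau\rceil\le n$ clients the input $\tau V/g$, and give the others zero. The proof of (1) applies to the output of any $\xi$-accurate mechanism. With (I3) and Lemma 3.2, it yields $0.9h\le g^2\varepsilon^2/2$. Since $h\ge\ln2$, this forces $g\ge2$, so $\tau\ge g/2$. Therefore $400n^2\xi\ge0.45h/\varepsilon^2\ge0.15L/\varepsilon^2$. ∎

### D.2 Proof of Lemma 5.2

Put $M=6\lambda$ and $\bar u=\frac1n\sum_iu_i$. Before reduction modulo $M$, coordinate $j$ of the sum is a Poisson variable $N$ with mean $a=\lambda(2+\bar u_j)\in[\lambda,3\lambda]$. Different coordinates are independent.

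**Accuracy.** Since $M\ge2a$, we have $|(N\bmod M)-a|\le|N-a|$. Hence $\mathbb E(\hat u_j-\bar u_j)^2\le3/\lambda$. The MSE is at most $(\gamma^2/m)\cdot2m\cdot3/\lambda=6\gamma^2/\lambda$.

**Privacy.** On neighboring datasets, the means $a,a'$ differ by at most $2\lambda/n$. Write $a=a'(1+\zeta)$, so that $|\zeta|\le2/n$ and $a'\zeta^2\le4\lambda/n^2$. The Rényi divergence between the two Poisson laws is
$$D_\alpha=\frac{a'}{\alpha-1}\big((1+\zeta)^\alpha-1-\alpha\zeta\big).$$
For $\alpha\le2$, it is at most $D_2\le4\lambda/n^2$. For $2\le\alpha\le n$, Taylor's theorem bounds it by $2e^2\alpha\lambda/n^2$. Reduction modulo $M$ cannot increase it.

For $\alpha>n$, we use the reduction. Fix a residue $r\in\{0,\dots,M-1\}$. For $i\ge1$, the ratio of the Poisson probabilities at $r+(i+1)M$ and $r+iM$ is at most $(a/M)^M\le1/2$. Comparison with a geometric law gives $\mathbb E[N\mid N\equiv r]\le3M$. Therefore, throughout $a\in[\lambda,3\lambda]$,
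$$\left|\frac{\partial}{\partial a}\ln\Pr[N\equiv r]\right|=\left|\frac{\mathbb E[N\mid N\equiv r]}a-1\right|\le17.$$
The reduced laws thus satisfy $D_\alpha\le D_\infty\le34\lambda/n\le34\alpha\lambda/n^2$.

In every case, one coordinate contributes at most $34\alpha\lambda/n^2$. The $2m$ coordinates together contribute at most $68\alpha m\lambda/n^2\le\alpha\varepsilon^2/2$. ∎
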